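# Exact and Minimax-Optimal Post-Processing for Counterfactual Fairness on Principal Strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal stratification yields a fairness criterion that protects the people whose outcome does not depend on the protected attribute. The strata are latent, so post-processing aims to make the observable distribution compatible with the criterion. The existing guarantee is approximate and asymptotic, and it concerns two groups and a binary outcome. We treat $K$ groups and an arbitrary outcome space. With $n$ observations per group, let $\eta=\sqrt{\log(2K/\delta)/n}$. With probability at least $1-\delta$, our method costs only $O(\eta)$ more than the best compatible post-processing. It is also exactly compatible, unless some group has an outcome value of probability $1-O(\eta)$. The constants are absolute, so the number of outcome values plays no role. We prove that both the rate and the exception are unavoidable up to constants.

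## 1 INTRODUCTION

Algorithms set insurance premiums, rank applicants and approve loans. Many criteria have been proposed to judge whether they do so fairly, some based on association [Hardt et al., 2016] and others on counterfactuals [Kusner et al., 2017].

The paper *Counterfactual Fairness Using Principal Stratification*, cited as [CFPS], builds its criterion on the strata of Frangakis and Rubin [2002]. In life insurance, for example, gender should not matter for the premiums of people whose lifetime it leaves unchanged. That paper adjusts a given prediction by solving a linear program with estimated coefficients. Its Theorems 2 and 3 state that the solution converges at rate $O_P(n^{-1/2})$, and that the smallest squared violation of fairness consistent with the adjusted distribution is $O_P(n^{-1/2})$. General attributes and outcomes are left open. Li et al. [2025] develop the same approach under the name principal counterfactual fairness. Approximate guarantees for other criteria are given by Woodworth et al. [2017] and Mishler et al. [2021].

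We strengthen the post-processing theorem in three ways. First, the remaining violation is exactly zero with high probability, in finite samples. Second, the result holds for any number of groups and any outcome space, with no dependence on the size of that space. This does not follow from a perturbation bound for linear programs [Hoffman, 1952], since the empirical distribution may be far from the truth in total variation. Third, we prove matching lower bounds in $n$, $K$ and $\delta$.

Our starting point is the instrumental variable model, with the attribute as instrument and the outcome as treatment. Its observable constraints go back to Pearl [1995] and Bonet [2001]. Bhadane et al. [2025] use them to test fairness. Song et al. [2024] characterize the model for finite variables and give multinomial confidence regions, whose radius grows with the number of cells. We use their characterization. To our knowledge, the stability theorem, the exact repair and the lower bounds below are new. All proofs are in the supplementary material.

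## 2 COUNTERFACTUAL FAIRNESS WITH GENERAL ATTRIBUTES AND OUTCOMES

Let $A\in\{1,\dots,K\}$, $K\ge2$, be the protected attribute. The outcome $Y$ lies in a standard Borel space $\mathcal Y$, and $S\in\{0,1\}$ is the prediction. Write $Z(a)=(Y(a),S(a))$ for the potential values, which lie in $\mathcal Z=\mathcal Y\times\{0,1\}$.

**Assumption 1** *For some covariates $X$, $A\perp(Z(1),\dots,Z(K))\mid X$.*

As in [CFPS], we work within one level of $X$. The law $P_a$ of $(Y,S)$ given $A=a$ is then the law of $Z(a)$. Every joint law with margins $P=(P_1,\dots,P_K)$, called a *coupling* of $P$, is consistent with the data.

**Definition 1** *A coupling is fair if, for all $a,b$,*
$$\mathrm{pr}(S(a)=1\mid Y(1),\dots,Y(K))=\mathrm{pr}(S(b)=1\mid Y(1),\dots,Y(K))$$
*almost surely on $\{Y(a)=Y(b)\}$. We call $P$ compatible if it has a fair coupling.*

For two groups and a binary outcome, this notion of fairness is Definition 1 of [CFPS]. Their Definition 2 is the pooled condition
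$$E[(S(1)-S(2))\,1\{Y(1)=Y(2)\}]=0.\tag{1}$$
The following lemma shows that our results cover both.

**Lemma 1** *(i) $P$ is compatible if and only if it has a coupling in which, almost surely, $Y(a)=Y(b)$ implies $S(a)=S(b)$.*

*(ii) For $K=2$, compatibility is equivalent to the existence of a coupling satisfying (1), and also to*
$$P_1(y,s)+P_2(y,1-s)\le1\quad\text{for all }(y,s).\tag{2}$$

These are Pearl's inequalities. Their sufficiency for the instrumental model with finite $\mathcal Y$ is due to Bhadane et al. [2025].

We measure incompatibility by
$$\alpha(P)=\inf_{\text{couplings}}\ \max_{a,b}\ \mathrm{pr}(Y(a)=Y(b),\,S(a)\ne S(b)).$$
In the binary case, this probability bounds the sum of the absolute imbalances in the two protected strata. The quantity $\hat\alpha^*$ in Theorem 3 of [CFPS] is therefore at most $\alpha^2$, evaluated at the adjusted distribution. We also write
$$\gamma(P)=1-\max_{a,y}P_a(Y=y).$$
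This is positive unless the outcome is constant in some group.

## 3 EVALUATION AND ESTIMATION

### 3.1 STATISTICAL BOUNDS

A *rule* is a family $F=(F(y))_{y\in\mathcal Y}$ of random bits. For finite $C\subset\mathcal Z$, let
$$m_F(C)=\mathrm{pr}(F(y)\ne s\text{ for all }(y,s)\in C)$$
be the probability that $F$ *misses* $C$. We say that $F$ *fits $P$ within $u$* if
$$m_F(C)\le P_a(C^c)+u\quad\text{for all }a\text{ and all finite }C.\tag{3}$$

**Proposition 1** *$P$ is compatible if and only if some rule fits it within $0$. If some rule fits $P$ within $u$, then $\alpha(P)\le2u$.*

For finite $\mathcal Y$, the first assertion follows from Lemma 1 and Theorem 1 of Song et al. [2024]. Only the atoms of $Y$ create constraints, in line with Bonet [2001], but there may be infinitely many of them.

We next need a distance that is strong enough to control (3) and weak enough to be estimated. Let $d(P,Q)$ be the least $t\ge0$ such that, for all $a$ and all finite $C$,
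$$e^{-t|C|}P_a(C^c)\le Q_a(C^c)+t,\qquad e^{-t|C|}Q_a(C^c)\le P_a(C^c)+t.\tag{4}$$
It is at most the largest total variation distance between $P_a$ and $Q_a$.

Suppose that we have an i.i.d. sample of size at least $n$ from each group. Fix $\delta\in(0,1)$ and put $\eta=\sqrt{\log(2K/\delta)/n}$.

**Proposition 2** *There is an absolute constant $c_0$ such that, for every $P$, the empirical distributions $\hat P$ satisfy $d(P,\hat P)\le c_0\eta$ with probability at least $1-\delta$.*

### 3.2 POST-PROCESSING USING OPTIMIZATION

We use the post-processings of [CFPS]. In group $a$, the prediction is overwritten by $b$ with probability $\varepsilon_{ab}$, where $\varepsilon_{a0}+\varepsilon_{a1}\le1$. This does not require the individual's outcome, and the class is closed under composition. Write $\varepsilon P$ for the resulting distributions and set
$$\mathcal E(P)=\{\varepsilon:\varepsilon P\text{ is compatible}\}.$$
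This set always contains the fair coin $\varepsilon_{ab}\equiv1/2$.

The cost $\ell(\varepsilon)$ may be any function that is 1-Lipschitz in the maximum norm. One example is the normalized objective of [CFPS],
$$\ell(\varepsilon)=\frac1{2K}\sum_{a,b}\varepsilon_{ab}.\tag{5}$$
The benchmark is $\ell^*(P)=\inf_{\varepsilon\in\mathcal E(P)}\ell(\varepsilon)$.

The method takes a finitely supported estimate $\hat P$ and a tolerance $t$. If $t>1/220$, it returns the fair coin. Otherwise it sets $u=4t$ and returns the composition $\tilde\varepsilon$ of three steps.

1. **Optimize.** Minimize $\ell(\varepsilon)$ subject to some rule $F$ fitting $\varepsilon\hat P$ within $0$. Apply a minimizer $\hat\varepsilon$, and put $Q=\hat\varepsilon\hat P$.
2. **Recenter.** Form $F_1$ by flipping each bit of $F$ independently with probability $2t$. Let $s(y)$ be a most likely value of $F_1(y)$, and $r(y)\ge1/2$ its probability. Suppose group $a$ has a value $y_a$ with $Q_a(Y=y_a)>1/2$. In that group, reverse each prediction equal to $s(y_a)$ with probability $\phi_a$, the least number in $[0,1]$ satisfying
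$$(1-\phi_a)\{Q_a(y_a,s(y_a))+\zeta\}\le r(y_a)-u,\tag{6}$$
where $\zeta=u$.
3. **Mix.** With probability $55u$, replace the prediction by a fair coin.

For cost (5), Step 1 is a linear program. If $\hat P$ has $M$ outcome values, it can be written with $2^M$ variables for the law of $F$, or with $(2M)^K$ variables for a coupling as in Lemma 1(i). The proof of Proposition 1 recovers $F$ from the coupling.

Our first theorem is deterministic and applies to any such estimate.

**Theorem 1** *If $d(P,\hat P)\le t$, then:*

*(i) the Hausdorff distance between $\mathcal E(P)$ and $\mathcal E(\hat P)$, in the maximum norm, is at most $252t$;*

*(ii) $\alpha(\hat\varepsilon P)\le8t$;*

*(iii) $\ell(\tilde\varepsilon)\le\ell^*(P)+504t$, and some rule fits $\tilde\varepsilon P$ within $(8t-\gamma(P))_+$.*

This contains the guarantees of [CFPS], whose hypothesis gives $d(P,\hat P)=O_P(n^{-1/2})$. Part (ii) improves their bound on $\hat\alpha^*$ to $O_P(n^{-1})$. By part (i), $\hat\varepsilon$ is within $O(t)$ of a point of $\mathcal E(P)$ with excess cost $O(t)$. For finite $\mathcal Y$ and cost (5), $\mathcal E(P)$ is a polytope, and such a point puts weight $O(t)$ on non-optimal vertices, with a constant depending on $P$. Hence $\hat\varepsilon$ is within $O_P(n^{-1/2})$ of the set of optimal solutions.

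Combining Theorem 1 with Propositions 1 and 2 gives the main result.

**Theorem 2** *There is an absolute constant $c_1$ such that the following holds for all $K,\mathcal Y,P,n$ and $\delta$. Run the method on the empirical distributions with $t=c_0\eta$. Then, with probability at least $1-\delta$,*
$$|\ell^*(\hat P)-\ell^*(P)|\le c_1\eta,\qquad \ell(\tilde\varepsilon)\le\ell^*(P)+c_1\eta,\qquad \alpha(\tilde\varepsilon P)\le c_1\eta .$$
*On the same event, if $\gamma(P)\ge c_1\eta$, then $\tilde\varepsilon P$ is exactly compatible, so that $\alpha(\tilde\varepsilon P)=0$.*

The method does not need to know $\gamma(P)$, and its excess cost does not deteriorate as $\gamma(P)$ decreases.

### 3.3 OPTIMALITY

Neither the rate nor the condition on $\gamma$ can be improved, even for a binary outcome.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $\delta\le c$, $\eta\le1$ and $\mathcal Y=\{0,1\}$, and use cost (5). Let $\tilde\varepsilon$ be the output of any method, possibly randomized, based on $n$ observations per group.*

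*(i) For some $P$ with $\gamma(P)=1/4$, with probability greater than $\delta$,*
$$\alpha(\tilde\varepsilon P)>c\eta\quad\text{or}\quad\ell(\tilde\varepsilon)>\ell^*(P)+c\eta .$$

*(ii) For each $\gamma\in[0,c\eta]$ there is $P$ with $\gamma(P)=\gamma$ such that, with probability greater than $\delta$,*
$$\alpha(\tilde\varepsilon P)>c\eta\quad\text{or}\quad\ell(\tilde\varepsilon)>\ell^*(P)+c .$$

The minimax excess cost of exact compatibility is therefore of order $\eta$ over the class $\gamma\ge c_1\eta$, once $c_1\eta\le1/4$. It is of constant order when $\gamma\le c\eta$.

## 4 EXAMPLES

**The plug-in solution fails half the time.** Consider Table 4 of [CFPS], whose groups are labelled 0 and 1. The only violated inequality in (2) has left side $P_1(0,0)+P_0(0,1)=0.90+0.11$. For cost (5), the unique optimum has $\varepsilon_{11}=1/90$ and all other entries zero. With probability tending to one, the plug-in solution has the same form, with
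$$\hat\varepsilon_{11}=\{\hat P_1(0,0)+\hat P_0(0,1)-1\}/\hat P_1(0,0).$$
This is asymptotically normal around $1/90$, so $\hat\varepsilon P$ is incompatible with probability tending to $1/2$. Since $\gamma(P)=0.07$, our method with $\delta=1/n$ fails with probability at most $1/n$ for large $n$. Its excess cost is $O(\sqrt{\log n/n})$.

**Rare outcomes cannot be ignored.** Index the groups by $v\in\{0,1\}^M$. In group $v$, let $Y$ be uniform on $\{1,\dots,M\}$, let $S=v_Y$, and let $C_v$ be the support. Independent fair bits satisfy (3) with $u=0$ whenever $|C|=k<M$, because $2^{-k}\le1-k/M$. Yet $P$ is incompatible: an exact fit needs $m_F(C_v)=0$ for every $v$, whereas $\sum_v m_F(C_v)=1$. Exact compatibility thus involves arbitrarily large sets of arbitrarily rare outcomes.

## 5 CONCLUSION

We have shown that post-processing can achieve exact compatibility at the optimal rate, for any number of groups and any outcome space.

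As in [CFPS], compatibility means that the population distribution cannot refute fairness. It does not certify the true coupling, and in general no informative post-processing can. To see this, take $K=2$, binary $Y$ and all cells positive, and let $g_a(s)$ be the probability of output 1 from input $s$. In the product coupling, add a small mass to $((1,s),(1,s'))$ and $((0,0),(0,0))$, and remove it from $((1,s),(0,0))$ and $((0,0),(1,s'))$. The margins are unchanged, while the imbalance in stratum $(1,1)$ moves in proportion to $g_1(s)-g_2(s')$. Fairness under every coupling therefore forces $g$ to be constant.

Our constants are conservative, and we do not claim polynomial running time when $K$ and $M$ both grow. Predictions with more than two values remain to be studied.

## References

Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46, 1983.

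S. Bhadane, J. M. Mooij, P. Boeken, and O. Zoeter. Revisiting the Berkeley admissions data: Statistical tests for causal hypotheses. arXiv:2502.10161, 2025.

B. Bonet. Instrumentality tests revisited. In *UAI*, 2001.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

[CFPS] Counterfactual fairness using principal stratification. Manuscript.

C. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 58, 2002.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 2006.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

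M. J. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. In *NeurIPS*, 2017.

H. Li, Z. Tang, Z. Jiang, Z. Fang, Y. Liu, Z. Geng, and K. Zhang. Fairness on principal stratum: A new perspective on counterfactual fairness. In *ICML*, PMLR 267:35909–35921, 2025.

A. Mishler, E. H. Kennedy, and A. Chouldechova. Fairness in risk assessment instruments: Post-processing to achieve counterfactual equalized odds. In *FAccT*, 2021.

J. Pearl. On the testability of causal models with latent and instrumental variables. In *UAI*, 1995.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In *COLT*, 2017.

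## SUPPLEMENTARY MATERIAL

### A PROOFS OF LEMMA 1 AND PROPOSITION 1

We use a standard form of the selection theorems of Strassen [1965] and Artstein [1983].

**Lemma 2** *Let $D\subset\mathcal Z$ be countable, $\Gamma$ a random subset of $D$, and $\mu$ a law on $\mathcal Z$. Suppose $\mathrm{pr}(\Gamma\cap C=\emptyset)\le\mu(C^c)+u$ for all finite $C\subset D$. On an enlarged probability space there is $Z\sim\mu$ with $\mathrm{pr}(Z\in D\setminus\Gamma)\le u$. Given $Z\notin D$, it is independent of all previously defined variables.*

*Proof.* Take finite sets $D_j\uparrow D$. Form a network in which $z\in D_j$ supplies $\mu(z)$, each $G\subset D_j$ absorbs up to $\mathrm{pr}(\Gamma\cap D_j=G)$, and $z$ may send to $G$ when $z\in G$. By the max-flow min-cut theorem, the maximal flow is
$$\min_{C\subset D_j}\{\mu(D_j\setminus C)+\mathrm{pr}(\Gamma\cap C\ne\emptyset)\}\ge\mu(D_j)-u .$$
Collapse $D^c$ to a point $*$. Completing the flow gives a coupling of $Z$ and $\Gamma$ with $\mathrm{pr}(Z\in D_j\setminus\Gamma)\le u$.

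These couplings have fixed margins on $(D\cup\{*\})\times\{0,1\}^D$, with the first factor discrete, so they have a weak limit point. The events $\{Z\in D_j\setminus\Gamma\}$ are clopen and increasing. The limit therefore satisfies $\mathrm{pr}(Z\in D\setminus\Gamma)\le u$. Draw $Z$ given $\Gamma$ from this limit, and replace $*$ by an independent draw from $\mu(\cdot\mid D^c)$. ∎

*Proof of Lemma 1.* (i) A coupling of the stated kind is fair. Conversely, in a fair coupling replace each $S(a)$ by
$$1\{U\le\mathrm{pr}(S(a)=1\mid Y(1),\dots,Y(K))\},$$
using one independent uniform variable $U$. This keeps the margins and has the stated property.

(ii) Fairness implies (1). Checking cases gives
$$1\{Z(1)=(y,1)\}+1\{Z(2)=(y,0)\}-1\le(S(1)-S(2))\,1\{Y(1)=Y(2)\}.$$
Taking expectations, and then exchanging the groups, shows that (1) implies (2).

Now assume (2). Draw $Z(2)\sim P_2$ and put $\bar Z=(Y(2),1-S(2))$. Let $D$ be the set of atoms of $P_1$, and let $\Gamma=D\setminus\{\bar Z\}$. The hypothesis of Lemma 2 holds with $\mu=P_1$ and $u=0$: it is (2) for singletons and is trivial otherwise. Since $P_1$ has no atoms outside $D$, the resulting $Z(1)$ differs from $\bar Z$ almost surely. This is the property in (i). ∎

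*Proof of Proposition 1.* If $P$ is compatible, take the coupling of Lemma 1(i). Put $F(y)=S(a)$ if $y=Y(a)$ for some $a$, and $F(y)=0$ otherwise. Whenever $F$ misses $C$ we have $Z(a)\notin C$, so $F$ fits within $0$.

Conversely, suppose $F$ fits within $u$. Let $B$ be the countable set of outcome values that are atoms in some group. Apply Lemma 2 successively to $P_1,\dots,P_K$, with $D=B\times\{0,1\}$ and $\Gamma$ the graph of $F$ on $B$. For $a\ne b$, a tie $Y(a)=Y(b)\notin B$ has probability zero. A tie inside $B$ with $S(a)\ne S(b)$ places $Z(a)$ or $Z(b)$ in $D\setminus\Gamma$, which has probability at most $2u$. Hence $\alpha(P)\le 2u$, and for $u=0$ the coupling is fair. ∎

### B PROOF OF PROPOSITION 2

We may assume $\eta\le1$, since $d\le1$. Put $L=\log(2K/\delta)>1$. Fix a group, with law $\mu$ and empirical law $\hat\mu$. We take its sample size to be $n$, as a larger size only improves the bound. We first bound a local expectation and then use the usual peeling argument [Giné and Koltchinskii, 2006].

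**Local expectation.** For $k\ge1$ and $\sigma\in(0,1]$, let $W_{k,\sigma}$ be the supremum of $|\hat\mu(C^c)-\mu(C^c)|$ over sets $C$ of at most $k$ atoms of $\mu$ with $\mu(C^c)\le\sigma$. It is zero if there is no such set.

Otherwise, let $H$ consist of the $k$ heaviest atoms, or all atoms if there are fewer. Then $\mu(H^c)\le\sigma$. Put $\xi_z=\hat\mu(z)-\mu(z)$, so that $E\xi_z^2\le\mu(z)/n$. Write $1_C=1_H+1_{C\setminus H}-1_{H\setminus C}$. Since $|C\setminus H|\le k$ and $\mu(H\setminus C)\le\sigma$, the Cauchy–Schwarz inequality gives
$$W_{k,\sigma}\le|\hat\mu(H^c)-\mu(H^c)|+\Big(k\sum_{z\notin H}\xi_z^2\Big)^{1/2}+\Big(\sigma\sum_{z\in H}\frac{\xi_z^2}{\mu(z)}\Big)^{1/2},$$
where the sums run over atoms. Each term has second moment at most $k\sigma/n$. Hence $EW_{k,\sigma}\le3\sqrt{k\sigma/n}$.

**Peeling.** Bousquet [2002] proves the following. Let $V=\sup_f\sum_{i\le n}f(Z_i)$, for i.i.d. $Z_i$ and a countable class of centered functions with $|f|\le1$ and variance at most $\sigma$. Then, with probability at least $1-e^{-x}$,
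$$V\le EV+\sqrt{2x(n\sigma+2EV)}+x/3 .$$
Applied to our centered indicators and their negatives, it gives
$$W_{k,\sigma}\le6\sqrt{k\sigma/n}+\sqrt{2\sigma x/n}+4x/(3n).\tag{7}$$
Use (7) for every group, every $k\ge1$ and every $\sigma=2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$, taking $x=L+k+j$. The total failure probability is at most $(\delta/2)\sum_{k\ge1,j\ge0}e^{-k-j}<\delta$.

Let $C$ be any set of $k\ge1$ points, and put $v=\mu(C^c)$ and $\hat v=\hat\mu(C^c)$. Almost surely no non-atom is sampled twice. Deleting the non-atoms from $C$ therefore preserves $v$ and changes $\hat v$ by at most $k/n$. Choose the largest permitted $j$ with $2^{-j}\ge v$, so that $2^{-j}\le2v+1/n$. Using $j2^{-j}\le1$, $j\le2\sqrt n$ and $L/n\le\eta$ in (7), we obtain
$$|\hat v-v|\le c_2(\sqrt{kv/n}+k/n+\eta)$$
for an absolute constant $c_2$.

Put $\tau=k\eta$ and $c_3=c_2+c_2^2/4$. Since $1/n\le\eta^2$,
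$$|\hat v-v|\le c_2\sqrt{\tau v\eta}+c_2(1+\tau)\eta\le\frac{\tau v}{1+\tau}+c_3(1+\tau)\eta .$$
It follows that $v\le(1+\tau)^2(\hat v+c_3\eta)$ and $\hat v\le(1+\tau)(v+c_3\eta)$. Thus (4) holds with $t=\max(2,c_3)\eta$. ∎

### C PROOFS OF THEOREMS 1 AND 2

The next lemma explains the choice of $d$: independent noise on a rule absorbs the factor $e^{-t|C|}$.

**Lemma 3** *Let $d(P,Q)\le t\le1$.*

*(i) $|P_a(z)-Q_a(z)|\le2t$ for all $a$ and $z$.*

*(ii) $d(\varepsilon P,\varepsilon Q)\le2t$ for every $\varepsilon$.*

*(iii) If $F$ fits $Q$ within $0$, then flipping its bits independently with probability $t$ gives a rule that fits $P$ within $2t$.*

*Proof.* (i) Take $C=\{z\}$ in (4) and use $e^{-t}\ge1-t$.

(ii) Let $f(z)$ be the probability that post-processing in group $a$ sends $z$ outside $C$. For $0\le x<1$, the set $\{f\le x\}$ has at most $2|C|$ points. Hence $e^{-2t|C|}P_a(f>x)\le Q_a(f>x)+t$. Integrate over $x$, and then exchange $P$ and $Q$.

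(iii) If $C$ contains both $(y,0)$ and $(y,1)$, no rule misses it. Assume therefore that its outcome values are distinct, and condition on $F$. If $F$ misses $C$, the new rule $F'$ misses it with probability $(1-t)^{|C|}$. Otherwise fix $(y,s)\in C$ with $F(y)=s$. Then $F'$ can miss $C$ only if that bit flips. Consequently,
$$m_{F'}(C)\le e^{-t|C|}m_F(C)+t\le e^{-t|C|}Q_a(C^c)+t\le P_a(C^c)+2t.\qquad∎$$

We now remove the remaining error. In the following lemma $Q$ is known to the method and $Q'$ need not be.

**Lemma 4** *Let $0\le\zeta\le u\le1/55$. Suppose that $F_1$ fits $Q'$ within $u$, and that $|Q_a(z)-Q'_a(z)|\le\zeta$ for all $a,z$. Perform the reversal (6) and Step 3 using $Q,F_1,u,\zeta$. Each prediction changes with probability at most $63u$, and some rule fits the image of $Q'$ within $(2\zeta-\gamma(Q'))_+$.*

*Proof.* Put $\gamma=\gamma(Q')$. In a group where $y_a$ exists, abbreviate $s=s(y_a)$, $r=r(y_a)$, $q=Q_a(y_a,s)$ and $q'=Q'_a(y_a,s)$. Condition (3) for singletons gives
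$$q'\le r+u,\qquad Q'_a(y_a,1-s)\le1-r+u.\tag{8}$$
So $q+\zeta\le r+3u$. Since $r\ge1/2$, we have $(1-8u)(r+3u)\le r-u$, and hence $\phi_a\le8u$. Adding $55u$ for Step 3 proves the first claim.

Let $Q''$ be the image of $Q'$ after the reversal. Form $F_2$ from $F_1$ by changing the value $s(y)$ to $1-s(y)$ with probability $u/r(y)\le2u$, independently over $y$. As in Lemma 3(iii), turning a hit into a miss requires a specified bit to change. So $m_{F_2}\le m_{F_1}+2u$, and
$$\Delta_a(C):=m_{F_2}(C)-Q''_a(C^c)\le u+2u+8u=11u.\tag{9}$$

The two singletons at $y_a$ satisfy a sharper bound. We have $\mathrm{pr}(F_2(y_a)=s)=r-u$, and (6) gives $Q''_a(y_a,s)=(1-\phi_a)q'\le r-u$. If $\phi_a=0$, then $Q''_a(y_a,1-s)\le1-r+u$ by (8). If $\phi_a>0$, then (6) is an equality, so $Q''_a(y_a,s)\ge r-u-2\zeta$. In that case
$$Q''_a(y_a,1-s)\le(1-\gamma)-(r-u-2\zeta).$$
In both cases,
$$\Delta_a(\{(y_a,b)\})\le(2\zeta-\gamma)_+,\qquad b=0,1.\tag{10}$$

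Let $\lambda=55u$. Let $F_3$ equal $F_2$ with probability $1-\lambda$, and consist of independent fair bits otherwise. The final distribution is $R_a=(1-\lambda)Q''_a+\lambda U_a$, where $U_a$ pairs the outcome law of $Q'_a$ with a fair coin. It suffices to check (3) for nonempty $C$ with distinct outcome values. For such $C$,
$$m_{F_3}(C)-R_a(C^c)=(1-\lambda)\Delta_a(C)-\lambda\kappa,\qquad \kappa=U_a(C^c)-2^{-|C|}.\tag{11}$$
There are three cases.

- If $|C|\ge2$, then $\kappa\ge1/2-1/4$. By (9), expression (11) is nonpositive.
- If $C=\{(y,b)\}$ and $Q_a(Y=y)\le1/2$, then $Q'_a(Y=y)\le1/2+2\zeta\le3/5$. So $\kappa=\{1-Q'_a(Y=y)\}/2\ge1/5$, and (11) is again nonpositive.
- If $C=\{(y_a,b)\}$, then $\kappa\ge0$, and (10) applies. ∎

*Proof of Theorem 1.* Take any $\varepsilon\in\mathcal E(\hat P)$ and a rule $F$ fitting $\varepsilon\hat P$ within $0$. Lemma 3(ii) gives $d(\varepsilon P,\varepsilon\hat P)\le2t$. If $t\le1/2$, parts (i) and (iii) of that lemma show that their point masses differ by at most $u=4t$, and that the rule $F_1$ of Step 2 fits $\varepsilon P$ within $u$. Proposition 1 now yields (ii), which is trivial for larger $t$.

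If $t>1/220$, parts (i) and (iii) hold because $252t>1$ and the fair coin is always compatible. Assume $t\le1/220$.

Apply Lemma 4 with $Q=Q'=\varepsilon P$ and $\zeta=0$. The composed post-processing lies in $\mathcal E(P)$. Each parameter $\varepsilon_{ab}$ is the probability that input $1-b$ ends as $b$, so each moves by at most $63u=252t$. This argument does not use finite support, so we may exchange $P$ and $\hat P$. That proves (i), and hence $|\ell^*(\hat P)-\ell^*(P)|\le252t$.

Next apply Lemma 4 with $Q=\hat\varepsilon\hat P$, $Q'=\hat\varepsilon P$ and $\zeta=u$. Post-processing does not change $\gamma$, so we obtain the fit stated in (iii). Finally,
$$\ell(\tilde\varepsilon)\le\ell^*(\hat P)+252t\le\ell^*(P)+504t.\qquad∎$$

*Proof of Theorem 2.* On the event of Proposition 2, apply Theorem 1 and Proposition 1, and take $c_1=504c_0$. ∎

### D PROOF OF THEOREM 3

Put $h=\eta/10\le1/10$ and $J=\lfloor K/2\rfloor\ge K/3$. Draw independent $\theta_1,\dots,\theta_J\sim\mathrm{Bernoulli}(1/64)$. Group $2j-1$ will have law $\mu_{\theta_j}$ for $j\le J$, and all other groups will have a fixed law. In both constructions below, direct calculation shows that $\chi^2(\mu_0\|\mu_1)$ and $\chi^2(\mu_1\|\mu_0)$ are at most $10h^2$.

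**Lemma 5** *Suppose a procedure selects $N\subset\{1,\dots,J\}$ from the data and guesses $\theta_j$ for each $j\in N$. If $\mathrm{pr}(|N|\ge J/2)\ge1/2$ and $\delta$ is below an absolute constant, then some guess is wrong with probability greater than $\delta$.*

*Proof.* Given the data and the procedure's randomness, the $\theta_j$ are independent. Their posterior odds are $O_j=\Lambda_j/63$, where $\Lambda_j$ is the likelihood ratio. Let $\rho_j$ be the smaller of the two posterior probabilities, so that $1/\rho_j\le2+O_j+1/O_j$.

Under either value of $\theta_j$, both $\Lambda_j$ and $1/\Lambda_j$ have mean at most $(1+10h^2)^n\le\sqrt{2K/\delta}$. Hence $E(1/\rho_j)\le T:=66\sqrt{2K/\delta}$. By Markov's inequality, with probability at least $1/4$ we have both $\sum_j1/\rho_j\le4JT$ and $|N|\ge J/2$. On that event, Cauchy–Schwarz gives
$$\sum_{j\in N}\rho_j\ge\frac{J}{16T}\ge\frac{\sqrt\delta}{3168}.$$
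The error probability is thus at least $\tfrac14(1-e^{-\sqrt\delta/3168})$, which exceeds $\delta$ for small $\delta$. ∎

Take $c<1/480$ small enough for Lemma 5. In each part, suppose that for every $\theta$ the method avoids the displayed event with probability at least $1-\delta$. We shall use that $\sum_j\theta_j\le J/16$ with probability at least $3/4$.

**Part (i).** List the cells $(y,s)$ as $(1,1),(1,0),(0,1),(0,0)$, and set
$$\mu_\theta=(\tfrac12+h\theta,\ \tfrac14-h\theta,\ \tfrac18,\ \tfrac18).$$
The other groups have law $(\tfrac14,\tfrac12,\tfrac18,\tfrac18)$. Thus $\gamma(P)=1/4$.

Overwrite the prediction by 0 with probability $2h$ in each group $2j-1$ with $\theta_j=1$. Then every cell has mass at most $1/2$, and any two cells with different outcomes have total mass at most $3/4$. Independent fair bits therefore fit within $0$. So $\ell^*(P)\le hJ/(16K)$ whenever $\sum_j\theta_j\le J/16$.

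Let $N=\{j:\tilde\varepsilon_{2j-1,0}+\tilde\varepsilon_{2j,1}<h/2\}$. If $|N|<J/2$, then $\ell(\tilde\varepsilon)>hJ/(8K)$. This exceeds the bound on $\ell^*(P)$ by more than $h/48>c\eta$. Hence $\mathrm{pr}(|N|\ge J/2)\ge3/4-\delta\ge1/2$.

Guess $\theta_j=0$ on $N$. A wrong guess gives
$$(\tilde\varepsilon P)_{2j-1}(1,1)+(\tilde\varepsilon P)_{2j}(1,0)>1+h/2 .$$
In every coupling these two events then overlap with probability at least $h/2$, so $\alpha(\tilde\varepsilon P)\ge h/2>c\eta$. By Lemma 5 this happens with probability greater than $\delta$, a contradiction.

**Part (ii).** In every group let $Y\sim\mathrm{Bernoulli}(1-\gamma)$, independently of $S$. Let $S\sim\mathrm{Bernoulli}(1/2+h\theta)$ under $\mu_\theta$, and give the other groups the law $\mu_0$.

Overwriting by 0 with probability $h/(1/2+h)\le1$ where $\theta_j=1$ makes all groups identical, and hence compatible. So $\ell^*(P)\le J/(16K)$ whenever $\sum_j\theta_j\le J/16$.

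Let $N=\{j:\tilde\varepsilon_{2j-1,0}+\tilde\varepsilon_{2j-1,1}<1/2\}$. If $|N|<J/2$, then $\ell(\tilde\varepsilon)>J/(8K)$, which exceeds that bound by more than $1/48>c$. Again $\mathrm{pr}(|N|\ge J/2)\ge1/2$.

Fix $\tilde\varepsilon$ and $j\in N$, and consider the difference between the probabilities of output 1 in groups $2j-1$ and $2j$. Its values under $\theta_j=0$ and $\theta_j=1$ are both computable from $\tilde\varepsilon$, and they differ by more than $h/2$. For at least one value of $\theta_j$, the difference therefore exceeds $h/4$ in absolute value. Guess the other value.

In every coupling, the outcomes of these two groups differ with probability at most $2\gamma$. A wrong guess thus gives
$$\alpha(\tilde\varepsilon P)\ge h/4-2\gamma\ge\eta/40-2c\eta>c\eta .$$
Lemma 5 again yields a contradiction. ∎
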